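\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bc}{\mathbf{c}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Multiplicity and growth of large eigenvalues of stochastic Hamiltonian systems with Lipschitz coefficients in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the eigenvalue problem for linear stochastic Hamiltonian systems with deterministic time-dependent coefficients, state dimension $n$ and $d$ Brownian motions. The block $H_{11}$ is positive definite, and the spectral parameter perturbs $H_{22}$ by a definite matrix. The theorems of Peng and of Jing and Wang on the higher eigenvalues require $n=d=1$, a monotonicity condition, and the identity $H_{23}=-H_{33}H_{13}$. For Lipschitz coefficients, and with none of these three requirements, we prove that every large eigenvalue has multiplicity at most $n$, and that the large eigenvalues up to $\Lambda$ lie in $O(\sqrt\Lambda)$ intervals of fixed length. Under an algebraic condition at time $0$, which is automatic if $n=1$ and $H_{33}(0)$ is invertible, their number is at most $(L/\pi+o(1))\sqrt\Lambda$ with an explicit $L$. The main tool is an energy identity obtained by shifting the Brownian path. Under a multi-dimensional form of Peng's identity we also determine all eigenvalues for continuous coefficients, and their exact asymptotics when $H_{33}$ is Lipschitz. No weaker modulus of continuity of $H_{33}$ suffices. In particular, the theorem of Jing and Wang needs a regularity hypothesis.
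\end{abstract}

\noindent{\bf Keywords}: Eigenvalue problem; Stochastic Hamiltonian system; Forward-backward SDE; Energy identity; Multiplicity; Weyl bound.

\medskip
\noindent{\bf 2020 AMS MSC}: 60H10; 34F05; 34L15; 34L20.

\section{Introduction}

Fix $T>0$ and integers $n,d\ge1$. Let $B=(B^1,\dots,B^d)$ be a standard Brownian motion on a complete probability space $(\Omega,\mathscr F,\mathbb P)$, with augmented natural filtration $\{\mathscr F_t\}$. For $z=(z^1,\dots,z^d)\in(\R^n)^d=\R^{nd}$ we write $z\cdot\dd B=\sum_a z^a\dd B^a$. This paper concerns the system
\begin{equation}\label{evp}
\left\{
\begin{aligned}
&\dd x_t=[H_{21}x_t+(H_{22}-\lambda h_{22})y_t+H_{23}z_t]\dd t+[H_{31}x_t+H_{32}y_t+H_{33}z_t]\cdot\dd B_t,\\
&-\dd y_t=[H_{11}x_t+H_{12}y_t+H_{13}z_t]\dd t-z_t\cdot\dd B_t,\qquad t\in[0,T],\\
&x_0=0,\qquad y_T=0.
\end{aligned}
\right.
\end{equation}
Here $H(t)=(H_{ij}(t))_{i,j\le3}$ and $h_{22}(t)$ are deterministic real symmetric matrices of orders $2n+nd$ and $n$, continuous in $t$. A solution is a progressively measurable process $\xi=(x,y,z)$ in $\R^n\times\R^n\times\R^{nd}$, with $x,y$ continuous and $\E\int_0^T|\xi_t|^2\dd t<\infty$. A real $\lambda$ is an \emph{eigenvalue} if there is a nonzero solution, called an \emph{eigenfunction}. Its \emph{multiplicity} is the dimension of the space of solutions.

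Systems of this type express the maximum principle of stochastic control \cite{Bismut}. For $\lambda=0$ they are uniquely solvable under the monotonicity condition \cite{HP,Peng}, which asks that, as quadratic forms,
\begin{equation}\label{mono}
\begin{bmatrix}-H_{11}&-H_{12}&-H_{13}\\H_{21}&H_{22}&H_{23}\\H_{31}&H_{32}&H_{33}\end{bmatrix}\le-\beta I\qquad\text{for some }\beta>0.
\end{equation}
The eigenvalue problem is due to Peng \cite{Peng}. For $n=d=1$ and constant coefficients satisfying \eqref{mono}, $h_{22}=H_{22}$ and
\begin{equation}\label{peng}
H_{23}=-H_{33}H_{13},
\end{equation}
he showed that the eigenvalues are simple and form a sequence $\lambda_m\to+\infty$. Jing and Wang \cite{JW1} proved that the limit points of $\lambda_m/m^2$ lie between $\frac12$ and $4$ times $\pi^2/(-H_{11}H_{22}T^2)$.

For time-dependent coefficients the main theorem of \cite{JW2} is the following statement.

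\medskip
\noindent{\bf Statement} (\cite[Theorem 1.5]{JW2}). \emph{Let $n=d=1$, and let the coefficients be continuous and satisfy \eqref{mono}, \eqref{peng} and $h_{22}<0$. Put $\lambda_b=\min(H_{22}-H_{33}H_{13}^2)/\max h_{22}$. Then the eigenvalues larger than $\lambda_b$ are simple and form a sequence $\lambda_m\to+\infty$ with $\lambda_m=O(m^2)$.}

\medskip
The argument in \cite{JW2} also bounds $\lambda_m$ from below by a multiple of $m^2$. Systems with Poisson jumps were considered by Wang and Wu \cite{WW}, and systems with a Markov chain by Chen, Hu and Wu \cite{CHW}. For $n>1$, the papers \cite{Peng,CHW} treat the first eigenvalue, with a different perturbation matrix. Their results on higher eigenvalues are one-dimensional. The method is to continue a Riccati equation through its blow-up times, and \eqref{peng} is what cancels the pole of that equation at $1/H_{33}$.

We show that the multiplicity and the number of large eigenvalues can be bounded without this cancellation, in every dimension. Throughout the paper we assume, for some $\beta>0$,
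\begin{equation}\label{pos}
H_{11}(t)\ge\beta I_n,\qquad W(t):=-h_{22}(t)\ge\beta I_n,\qquad t\in[0,T].
\end{equation}
Condition \eqref{mono} is not assumed. Let $0<\nu_1(t)\le\dots\le\nu_n(t)$ be the square roots of the eigenvalues of $W^{1/2}H_{11}W^{1/2}$. For Lipschitz coefficients the $\nu_i$ are Lipschitz, and we set
\begin{equation}\label{defL}
\gamma=\max_i\frac{\dot\nu_i}{\nu_i},\qquad
\Theta=\int_0^T\exp\Big(\int_0^t\gamma\,\dd s\Big)\dd t,\qquad
L=\Theta\sum_{i=1}^n\nu_i(0).
\end{equation}
For $c\in\R^d$, let $\bc:\R^n\to\R^{nd}$ be the map $\bc v=(c_1v,\dots,c_dv)$. Our main result is the following.

\begin{thm}\label{main}
Let $n,d\ge1$. Assume \eqref{pos}, and let $H$ and $W$ be Lipschitz, with norms and Lipschitz constants at most $\beta_1$. There is $\lambda_*>0$, depending only on $n,d,T,\beta,\beta_1$, with the following properties.
\begin{enumerate}
\item[(i)] For $\lambda>\lambda_*$, a solution of \eqref{evp} is determined by $y_0\in\R^n$. Thus every eigenvalue larger than $\lambda_*$ has multiplicity at most $n$.
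\item[(ii)] For each $\eps>0$ there is $D>0$ such that, for all large $\Lambda$, the eigenvalues in $(\lambda_*,\Lambda]$ are covered by at most $(L/\pi+\eps)\sqrt\Lambda$ intervals of length $D$.
\item[(iii)] Assume in addition that
\begin{equation}\label{init}
H_{32}(0)=-H_{33}(0)\,\bc\qquad\text{for some }c\in\R^d.
\end{equation}
Then the number $N(\Lambda)$ of eigenvalues in $(\lambda_*,\Lambda]$, counted with multiplicity, is finite, and
\[
\limsup_{\Lambda\to+\infty}\frac{N(\Lambda)}{\sqrt\Lambda}\le\frac L\pi .
\]
So if there are infinitely many eigenvalues above $\lambda_*$, they form a sequence $\lambda_m\to+\infty$ with $\liminf\lambda_m/m^2\ge\pi^2/L^2$.
\end{enumerate}
\end{thm}

Condition \eqref{init} concerns a single instant and does not involve $H_{13}$. It holds if $H_{23}(0)=0$. For $n=1$ it holds whenever $H_{33}(0)$ is invertible, in particular under \eqref{mono}.

Theorem \ref{main} does not assert that eigenvalues exist. For existence we use a condition which reduces to \eqref{peng} when $n=d=1$:
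\begin{equation}\label{struct}
H_{31}(t)=\bc(t),\qquad H_{32}(t)=-H_{33}(t)\bc(t)\qquad\text{for some }c\in C([0,T];\R^d).
\end{equation}

\begin{thm}\label{exist}
Let $n,d\ge1$, and let the coefficients be continuous and satisfy \eqref{pos} and \eqref{struct}. Then \eqref{evp} has a sequence of eigenvalues $\lambda_1\le\lambda_2\le\cdots$ with
\[
\lim_{m\to\infty}\frac{\lambda_m}{m^2}=\frac{\pi^2}{\ell^2},\qquad \ell=\int_0^T\sum_{i=1}^n\nu_i(t)\,\dd t .
\]
Every other eigenvalue has infinite multiplicity. If $H_{33}$ is Lipschitz, then every sufficiently large eigenvalue belongs to this sequence, and its multiplicity is the number of times it occurs there, which is at most $n$.
\end{thm}

The complete list of eigenvalues and eigenfunctions is given in Theorem \ref{all}. The next result shows that the Lipschitz condition on $H_{33}$ cannot be replaced by a weaker modulus of continuity in either theorem.

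\begin{thm}\label{counter}
Let $n=d=1$, $H_{11}=1$, $H_{22}=h_{22}=-1$, and $H_{ij}=0$ for $i\ne j$. Let $\varpi:(0,T]\to(0,\infty)$ be nondecreasing with $\varpi(\delta)/\delta\to\infty$ as $\delta\to0$, and let $\{a_k\}$ be any sequence in $(1+\pi^2/T^2,\infty)$. There is a continuous $H_{33}:[0,T]\to[-\frac32,-\frac12]$, with $|H_{33}(t)-H_{33}(s)|\le\varpi(|t-s|)$ for $t\neq s$, such that every $a_k$ is an eigenvalue of infinite multiplicity.
\end{thm}

\begin{rem}
The systems of Theorem \ref{counter} satisfy all hypotheses of \cite[Theorem 1.5]{JW2}, with $\lambda_b=1$, and $\{a_k\}$ may be dense in a half-line. So that statement is not correct for merely continuous coefficients; Remark \ref{gap} locates the gap. Theorem \ref{exist} restores it for large eigenvalues, with the exact constant.
\end{rem}

\begin{rem}
If the ratios $\nu_i/\nu_1$ do not depend on $t$, then $L=\ell$. This covers $n=1$, and any $n$ with $H_{11},h_{22}$ constant. In these cases the constant in Theorem \ref{main}(iii) is optimal, by Theorem \ref{exist}. We make no claim of optimality otherwise. Part (iii), with $\lambda_*$ depending only on the stated bounds, is false without \eqref{init}; see Proposition \ref{efimov}.
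\end{rem}

The proof of Theorem \ref{main} uses no Riccati equation. We compare an eigenfunction with a copy of itself driven by the time-shifted Brownian path. This yields an identity for the expected energy, whose boundary term vanishes when $y_0=0$. Deriving an energy law from time translation is Noether's principle; for stochastic versions in other settings see \cite{DMTU,HZ}. Using such an identity to bound an eigenfunction by its boundary value goes back to Rellich \cite{Rellich}, and using a virial identity to show that eigenvalues are locally finite is part of Mourre's method \cite{Mourre}. The point here is that the identity holds for every square-integrable eigenfunction, with no regularity of $z$.

Section \ref{s-prel} collects the basic tools, and Section \ref{s-energy} proves the energy identity. Theorem \ref{main}(i) is proved in Section \ref{s-mult}, and parts (ii) and (iii) in Section \ref{s-growth}. Section \ref{s-all} treats condition \eqref{struct}. The two examples are in Section \ref{s-ex}. Two standard arguments are left to the Appendix.

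\section{Preliminaries}\label{s-prel}

Let $H^\lambda$ be the matrix $H$ with $H_{22}$ replaced by $H_{22}+\lambda W$. With $X=(x,y)$, the equations in \eqref{evp} read
\begin{equation}\label{sys}
\dd X=b\,\dd t+\sum_a\sigma^a\dd B^a,\qquad b=\big((H^\lambda\xi)_2,-(H^\lambda\xi)_1\big),\qquad\sigma^a=\big((H^\lambda\xi)_3^a,z^a\big).
\end{equation}
Every solution has $\E\sup_t|X_t|^2<\infty$, and $X_0=(0,y_0)$ is deterministic. A bar denotes expectation and a dot denotes the time derivative. The symplectic form on $\R^{2n}$ is written
\[
X\wedge X'=\ip{y}{x'}-\ip{x}{y'}.
\]

\subsection{Green's formula}

\begin{lem}\label{green}
Let $B$ be a Brownian motion for a filtration $\{\mathscr G_t\}$ on $[t_1,t_2]$. Let $\xi,\xi'$ be square-integrable $\{\mathscr G_t\}$-adapted solutions of \eqref{sys} there, with square-integrable initial values, and with bounded symmetric matrices $\mathsf H,\mathsf H'$ in place of $H^\lambda$. Then
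\[
\E\big(X_{t_2}\wedge X'_{t_2}\mid\mathscr G_{t_1}\big)-X_{t_1}\wedge X'_{t_1}
=\E\Big(\int_{t_1}^{t_2}\ip{(\mathsf H'-\mathsf H)\xi}{\xi'}\dd t\,\Big|\,\mathscr G_{t_1}\Big).
\]
\end{lem}

\begin{proof}
By It\^o's formula the drift of $X\wedge X'$ is
\[
X\wedge b'+b\wedge X'+\sum_a\sigma^a\wedge\sigma'^a=\ip{\xi}{\mathsf H'\xi'}-\ip{\mathsf H\xi}{\xi'}.
\]
The local martingale part is a martingale, by the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities.
\end{proof}

In particular, eigenfunctions with different eigenvalues are orthogonal for
\[
(\xi,\xi')_W=\E\int_0^T\ip{Wy}{y'}\dd t .
\]
This form is positive definite on each eigenspace, because $y=0$ forces $z=0$ and then $x=0$. We write $\|\xi\|_W$ for the norm.

\subsection{Copies of an eigenfunction}

A solution is a non-anticipating functional $\xi_t(B)$ of the Brownian path. If $B'$ is another Brownian motion, then $\xi(B')$ has the same law and solves the same equations driven by $B'$.

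Let $\xi_1,\dots,\xi_J$ be eigenfunctions with eigenvalues $\lambda_1,\dots,\lambda_J$, and let $\tau\in[0,T]$. Take $J$ independent Brownian paths on $[0,\tau]$. Continue all of them on $[\tau,T]$ with the increments of one further independent Brownian motion. This gives Brownian motions $B^{(1)},\dots,B^{(J)}$, which together generate a filtration $\{\mathscr G_t\}$. We call the processes $\xi_j(B^{(j)})$ the \emph{copies glued at $\tau$}. Since each $y_j$ vanishes at $T$, Lemma \ref{green} gives, for these copies,
\begin{equation}\label{glue}
X_{j,\tau}\wedge X_{k,\tau}=(\lambda_j-\lambda_k)\,\E\Big(\int_\tau^T\ip{Wy_j}{y_k}\dd t\,\Big|\,\mathscr G_\tau\Big)\qquad\text{a.s.}
\end{equation}

\begin{lem}\label{iso}
Let $\xi$ be an eigenfunction, and let $\mathcal V_t\subset\R^{2n}$ be the linear span of the support of the law of $X_t$. Then $\wedge$ vanishes on $\mathcal V_t\times\mathcal V_t$ for every $t$. Moreover $\bar X_t\wedge\bar\sigma^a_t=0$ for all $a$ and a.e.\ $t$.
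\end{lem}

\begin{proof}
Apply \eqref{glue} to two copies of $\xi$ glued at $t$. It shows that $X'\wedge X''=0$ a.s.\ when $X',X''$ are independent with the law of $X_t$. Continuity and bilinearity give the first claim.

Since $\bar X_t\in\mathcal V_t$, the continuous semimartingale $\bar X_t\wedge X_t$ is identically zero. Its quadratic variation is $\sum_a\int(\bar X\wedge\sigma^a)^2\dd t$. Hence $\bar X\wedge\sigma^a=0$ a.e., and we take expectations.
\end{proof}

\subsection{Two classical facts}

\begin{lem}[\cite{Kato}, Theorem II.5.4]\label{kato}
Let a symmetric matrix function $G$ be differentiable at $t$, and let $\Pi$ be the orthogonal projection onto an eigenspace of $G(t)$. The right derivatives at $t$ of the ordered eigenvalues that issue from this eigenspace are the eigenvalues of $\Pi\dot G(t)\Pi$ on the range of $\Pi$.
\end{lem}

\begin{lem}[Hilbert's inequality, \cite{MV}]\label{hilbert}
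Let $\lambda_1,\dots,\lambda_J$ be real numbers with mutual distances at least $\delta>0$. The matrix with zero diagonal and entries $(\lambda_j-\lambda_k)^{-1}$ for $j\ne k$ has operator norm at most $\pi/\delta$.
\end{lem}

\section{Formulation and the energy identity}\label{s-energy}

The following assumption is in force in Sections \ref{s-energy}--\ref{s-growth}.

\begin{ass}\label{ass}
Condition \eqref{pos} holds, and $H,W$ are Lipschitz on $[0,T]$, with norms and Lipschitz constants at most $\beta_1$.
\end{ass}

In these sections $C,C_1,C_2,\dots$ denote positive constants depending only on $n,d,T,\beta,\beta_1$. The \emph{energy} of an eigenfunction is $\mathcal E(t)=\E(X_t\wedge b_t)$, that is,
\begin{equation}\label{energy}
\mathcal E=\E\Big(\ip{H_{11}x}{x}+\lambda\ip{Wy}{y}+2\ip{H_{21}x}{y}+\ip{H_{22}y}{y}+\ip{z}{H_{31}x+H_{32}y}\Big).
\end{equation}
Because of the last term, it is at first defined only for a.e.\ $t$.

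\begin{prop}\label{noether}
For every eigenfunction, the limit $\mathcal E_0=\lim_{\delta\searrow0}\delta^{-1}\ip{y_0}{\bar x_\delta}$ exists and is finite, and
\begin{equation}\label{law}
\mathcal E(t)=\mathcal E_0+\int_0^t\E\ip{\dot H^\lambda\xi}{\xi}\,\dd s\qquad\text{for a.e. }t\in[0,T].
\end{equation}
\end{prop}

\begin{proof}
{\bf Step 1: the shifted solution.} Enlarge the probability space so that $B$ is a two-sided Brownian motion on $[-T,T]$. Let $\mathscr G_t$ be generated by its increments on $[-T,t]$. For $0<\delta<T/2$ put
\[
B^{[\delta]}_s=B_{s-\delta}-B_{-\delta}\quad(0\le s\le T),\qquad
\xi^\delta_t=\xi_{t+\delta}(B^{[\delta]})\quad(-\delta\le t\le T-\delta).
\]
Define $X^\delta,b^\delta,\sigma^{\delta,a}$ from $X,b,\sigma^a$ in the same way. Then $\xi^\delta$ is $\{\mathscr G_t\}$-adapted. It solves \eqref{sys}, driven by $B$, with coefficient matrix $H^\lambda(t+\delta)$.

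Extend all processes by zero outside their time intervals. We claim that
\begin{equation}\label{shift}
(\xi^\delta,b^\delta,\sigma^\delta)\to(\xi,b,\sigma)\quad\text{in }L^2(\R\times\Omega)\quad\text{as }\delta\searrow0 .
\end{equation}
Indeed, the map $\varphi\mapsto\varphi(\cdot+\delta,B^{[\delta]})$ is an isometry from $L^2([0,T]\times C([0,T];\R^d))$, with Lebesgue times Wiener measure, into $L^2(\R\times\Omega)$. If $\varphi$ is bounded and continuous, its image tends to $\varphi(\cdot,B)$ by dominated convergence, since $B^{[\delta]}\to B$ uniformly. Such $\varphi$ are dense, and \eqref{shift} follows.

{\bf Step 2: Green's formula.} Let $g_\delta(t)=\delta^{-1}\E(X_t\wedge X^\delta_t)$ for $0\le t\le T-\delta$. As $X_0=(0,y_0)$ is deterministic, $g_\delta(0)=\delta^{-1}\ip{y_0}{\bar x_\delta}$. By Lemma \ref{green},
\begin{equation}\label{gdelta}
g_\delta(t)=g_\delta(0)+\int_0^t\E\Big\langle\frac{H^\lambda(s+\delta)-H^\lambda(s)}{\delta}\,\xi_s,\xi^\delta_s\Big\rangle\dd s .
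\end{equation}
The difference quotients are bounded and converge a.e. By \eqref{shift}, the integral converges to the integral in \eqref{law}, uniformly on compact subsets of $[0,T)$.

{\bf Step 3: the limit of $g_\delta$.} Let $\delta\le t\le T-\delta$. The vector $X^\delta_{t-\delta}=X_t(B^{[\delta]})$ has the law of $X_t$. Both vectors therefore lie in $\mathcal V_t$ a.s., and Lemma \ref{iso} gives
\[
X_t\wedge X^\delta_{t-\delta}=0 .
\]
Write $X^\delta_t-X^\delta_{t-\delta}=\int_{t-\delta}^tb^\delta\dd s+Q_t$, where $Q_t=\sum_a\int_{t-\delta}^t\sigma^{\delta,a}\dd B^a$. We have $\E(X_{t-\delta}\wedge Q_t)=0$ and $\sigma^a\wedge\sigma^a=0$. Hence It\^o's isometry yields
\begin{align*}
g_\delta(t)={}&\E\Big(X_t\wedge\frac1\delta\int_{t-\delta}^tb^\delta\dd s\Big)
+\frac1\delta\,\E\Big(\int_{t-\delta}^tb\,\dd s\wedge Q_t\Big)\\
&+\frac1\delta\sum_a\int_{t-\delta}^t\E\big(\sigma^a\wedge(\sigma^{\delta,a}-\sigma^a)\big)\dd s .
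\end{align*}
Let $\|\cdot\|$ be the norm of $L^2(\R\times\Omega)$. By the Cauchy--Schwarz inequality and Fubini's theorem, the $L^1(\delta,T-\delta)$ norms of the second and third terms are at most $\sqrt\delta\,\|b\|\|\sigma\|$ and $\|\sigma\|\|\sigma^\delta-\sigma\|$. Both tend to $0$.

Averaging over $[t-\delta,t]$ is a contraction of $L^2(\R\times\Omega)$ and converges strongly to the identity. So the first term tends to $\mathcal E$, and $g_\delta\to\mathcal E$ in $L^1_{\rm loc}(0,T)$. Now \eqref{gdelta} shows that the numbers $g_\delta(0)$ converge and that \eqref{law} holds.
\end{proof}

Condition \eqref{init} is used only through the next lemma.

\begin{lem}\label{bdry}
If \eqref{init} holds, then $\mathcal E_0=\big\langle\big(\lambda W(0)+H_{22}(0)+\bc^\top H_{32}(0)\big)y_0,y_0\big\rangle$.
\end{lem}

\begin{proof}
Put $\zeta_\delta=\delta^{-1}\int_0^\delta\bar z\,\dd s$. By Lipschitz continuity,
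\[
\Big|\frac1\delta\int_0^\delta H_{i3}\bar z\,\dd s-H_{i3}(0)\zeta_\delta\Big|\le C\int_0^\delta|\bar z|\,\dd s\to0 .
\]
Since $\bar X$ is continuous and $\bar X_0=(0,y_0)$, the equation for $x$ gives
\begin{equation}\label{b1}
\mathcal E_0=\ip{(\lambda W(0)+H_{22}(0))y_0}{y_0}+\lim_{\delta\searrow0}\ip{H_{32}(0)y_0}{\zeta_\delta}.
\end{equation}
By Lemma \ref{iso}, $X_0\wedge\bar\sigma^a_s=(X_0-\bar X_s)\wedge\bar\sigma^a_s$ for a.e.\ $s$. Therefore
\[
\Big|\frac1\delta\int_0^\delta X_0\wedge\bar\sigma^a\,\dd s\Big|
\le\frac1\delta\int_0^\delta|\bar b|\,\dd s\int_0^\delta|\bar\sigma^a|\,\dd s
\le\|\bar b\|_{L^2(0,\delta)}\|\bar\sigma^a\|_{L^2(0,\delta)}\to0 .
\]
Now $\sum_ac_a\,X_0\wedge\bar\sigma^a=\ip{\bc y_0}{H_{31}\bar x+H_{32}\bar y+H_{33}\bar z}$, so
\[
\ip{\bc y_0}{H_{32}(0)y_0}+\ip{H_{33}(0)\bc y_0}{\zeta_\delta}\to0 .
\]
By \eqref{init}, the limit in \eqref{b1} equals $\ip{\bc y_0}{H_{32}(0)y_0}$.
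\end{proof}

\section{The multiplicity of eigenvalues}\label{s-mult}

For an eigenfunction with $\lambda\ge1$, set $\kappa=\sqrt\lambda$, $p=x/\kappa$ and
\[
e=\E\big(\ip{H_{11}p}{p}+\ip{Wy}{y}\big),\qquad Y=\E|y|^2,\qquad Z=\E|z|^2,\qquad u=e+Z/\kappa .
\]
Let $F(t)$ be $\lambda^{-1}$ times the right side of \eqref{law}, and let $F_0=F(0)=\mathcal E_0/\lambda$. Thus $F$ is absolutely continuous and equals $\mathcal E/\lambda$ a.e. Note that $\sqrt{eZ}\le\sqrt\kappa\,u$. From \eqref{energy} and \eqref{law} we get, a.e.,
\begin{gather}
|F-e|\le C\kappa^{-1}\big(e+\sqrt{eZ}\big)\le C\kappa^{-1/2}u,\label{e1}\\
\Big|\dot F-\E\big(\ip{\dot H_{11}p}{p}+\ip{\dot Wy}{y}\big)\Big|\le C\kappa^{-1}\big(e+\sqrt{eZ}+Z/\kappa\big)\le C\kappa^{-1/2}u.\label{e2}
\end{gather}
In particular $|\dot F|\le Cu$. It\^o's formula gives
\begin{equation}\label{e3}
\dot Y=Z-2\,\E\ip{y}{\kappa H_{11}p+H_{12}y+H_{13}z}\ge\tfrac12Z-C\kappa e .
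\end{equation}

\begin{lem}\label{obs}
There is $\lambda_*\ge\max\{1,T^{-2}\}$, depending only on $n,d,T,\beta,\beta_1$, such that for every eigenfunction with $\lambda>\lambda_*$ and every interval $I\subset[0,T]$,
\begin{equation}\label{obs1}
F_0>0,\qquad\int_Iu\,\dd t\le C\big(|I|+\kappa^{-1}\big)F_0,\qquad\sup_{[0,T]}\,(e+|F|)\le CF_0 .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{e3}, $u\le C_1e+2\dot Y/\kappa$. Insert \eqref{e1} and absorb the term $C\kappa^{-1/2}u$. For large $\kappa$ this gives
\begin{equation}\label{key}
u\le2C_1F+4\dot Y/\kappa\qquad\text{a.e.}
\end{equation}
For $\mu>0$ let $\mathcal I=\int_0^T\exp(-\mu t)u\,\dd t$, which is finite and positive. We have $F(t)\le F_0+C\int_0^tu\,\dd s$. Since $Y(T)=0$ and $\beta Y\le u$, we also have
\[
\int_0^T\exp(-\mu t)\dot Y\dd t=-Y(0)+\mu\int_0^T\exp(-\mu t)Y\dd t\le\frac\mu\beta\,\mathcal I .
\]
So \eqref{key} implies
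\[
\mathcal I\le2C_1F_0\int_0^T\exp(-\mu t)\dd t+C_2\Big(\frac1\mu+\frac\mu\kappa\Big)\mathcal I .
\]
Take $\mu=4C_2$ and $\kappa\ge4C_2\mu$. Then $F_0>0$ and $\int_0^Tu\,\dd t\le CF_0$. As $|\dot F|\le Cu$, it follows that $|F|\le CF_0$. Now \eqref{key} becomes
\begin{equation}\label{key2}
\beta Y\le u\le C_3F_0+4\dot Y/\kappa .
\end{equation}
Hence $\exp(-\beta\kappa t/4)(\beta Y-C_3F_0)$ is nondecreasing. It is negative at $T$, so $\beta Y\le C_3F_0$ everywhere. Integrating \eqref{key2} over $I$ gives the second claim.

Finally, It\^o's formula gives $|\frac{\dd}{\dd t}\E|p|^2|\le C\kappa u$. On any interval $I\subset[0,T]$ of length $1/\kappa$ we therefore have
\[
\sup_I\E|p|^2\le\kappa\int_I\E|p|^2\dd t+C\kappa\int_Iu\,\dd t\le CF_0 .
\]
Together with the bound on $Y$, this gives $e\le CF_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
If an eigenfunction has $y_0=0$, then $\mathcal E_0=0$ by the definition of $\mathcal E_0$. For $\lambda>\lambda_*$ this contradicts Lemma \ref{obs}. So the linear map $\xi\mapsto y_0$ is injective on the space of solutions.
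\end{proof}

\section{The order of growth for the eigenvalues}\label{s-growth}

We first bound the norm of an eigenfunction by $F_0$, with a precise constant. We then apply Bessel's inequality to test functions concentrated near $t=0$. Write $R=W^{1/2}$ and $G=RH_{11}R$; both are Lipschitz. Note that $|\gamma|\le C$, so $C^{-1}\le\Theta\le C$.

\subsection{The norm of an eigenfunction}

\begin{lem}\label{norm}
For each $\eps>0$, every eigenfunction with sufficiently large eigenvalue satisfies $\|\xi\|_W^2\le(\Theta/2+\eps)F_0$.
\end{lem}

\begin{proof}
Otherwise there is a sequence of eigenfunctions with $\kappa\to\infty$, $F_0=1$ and $\|\xi\|_W^2>\Theta/2+\eps$. By \eqref{obs1}, along a subsequence $\E(pp^\top)$ and $\E(yy^\top)$ converge weakly-$*$ in $L^\infty(0,T)$. The limits $\Sigma_p,\Sigma_y$ are symmetric and nonnegative a.e. By \eqref{e1}, \eqref{e2} and \eqref{obs1}, $F$ converges pointwise and boundedly to a Lipschitz function $F_\infty$, with
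\begin{equation}\label{Finf}
F_\infty(0)=1,\qquad F_\infty=\tr(H_{11}\Sigma_p+W\Sigma_y),\qquad\dot F_\infty=\tr(\dot H_{11}\Sigma_p+\dot W\Sigma_y)\quad\text{a.e.}
\end{equation}
It\^o's formula gives
\[
\Big|\frac{\dd}{\dd t}\E(py^\top)-\kappa\big(W\E(yy^\top)-\E(pp^\top)H_{11}\big)\Big|\le C\big(e+\sqrt{eZ}+Z/\kappa\big)\le C\sqrt\kappa\,u .
\]
Integrate over $[0,t]$, divide by $\kappa$, and pass to the limit using \eqref{obs1}. We obtain $W\Sigma_y=\Sigma_pH_{11}$ a.e.

Put $\Sigma=R\Sigma_yR$. Then $F_\infty=2\tr\Sigma$ and $\Sigma_p=R\Sigma G^{-1}R$. As $\Sigma_p$ is symmetric, $\Sigma$ commutes with $G$. We have
\[
\dot G=\dot RR^{-1}G+R\dot H_{11}R+GR^{-1}\dot R,\qquad\dot RR^{-1}+R^{-1}\dot R=R^{-1}\dot WR^{-1}.
\]
With these identities the last relation in \eqref{Finf} becomes $\dot F_\infty=\tr(\dot GG^{-1}\Sigma)$.

Fix a time at which these relations hold and at which $G$ and all $\nu_i$ are differentiable. Choose an orthonormal basis $v_i$ with $Gv_i=\nu_i^2v_i$ and $\Sigma v_i=m_iv_i$, where $m_i\ge0$. By Lemma \ref{kato},
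\[
\ip{\dot Gv_i}{v_i}\le\max\{2\nu_j\dot\nu_j:\nu_j=\nu_i\}\le2\gamma\nu_i^2 .
\]
Hence $\dot F_\infty\le2\gamma\sum_im_i=\gamma F_\infty$ a.e., and so $F_\infty(t)\le\exp\int_0^t\gamma\,\dd s$. Therefore
\[
\|\xi\|_W^2\to\int_0^T\tr\Sigma\,\dd t=\frac12\int_0^TF_\infty\dd t\le\frac\Theta2,
\]
a contradiction.
\end{proof}

\subsection{Test functions}

Fix $\eps\in(0,1)$. By Appendix \ref{a-f} there is a bounded function $f$ with compact support in $[0,\infty)$ such that
\begin{equation}\label{deff}
\hat f(r):=\int_0^\infty f(s)\cos(rs)\,\dd s\ge1\quad(0\le r\le1),\qquad\int_0^\infty f^2\dd s\le\frac2\pi+\eps .
\end{equation}
Constants $C_f$ may also depend on $f$. Let $S=G(0)^{1/2}$, with eigenvalues $s_i=\nu_i(0)$ and orthonormal eigenvectors $v_i$. For large $K$ and $\tau\in\{0,K^{-2}\}$, define
\[
\phi_i(t)=Ks_i\,f\big(Ks_i(t-\tau)\big)\,v_i,\qquad t\ge\tau .
\]
These functions are supported in an interval $I=[\tau,\tau+C_f/K]\subset[0,T]$, and
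\begin{equation}\label{phinorm}
\sum_i\int_\tau^T|\phi_i|^2\dd t\le\Big(\frac2\pi+\eps\Big)K\tr S .
\end{equation}
To an eigenfunction we attach the $\mathscr F_\tau$-measurable vectors
\[
w=R(\tau)y_\tau,\qquad\alpha=\sum_i\E\Big(\int_\tau^T\ip{Ry}{\phi_i}\dd t\,\Big|\,\mathscr F_\tau\Big)v_i .
\]

\begin{lem}\label{test}
If $\lambda_*<\lambda\le K^2$, then $\E|\alpha-\hat f(\kappa/K)w|^2\le C_f\big(K^{-1}F_0+\E|p_\tau|^2\big)$.
\end{lem}

\begin{proof}
Write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$. For $t\in I$ put $\tilde p=R(0)^{-1}\E(p_t|\mathscr F_\tau)$ and $\tilde y=R(0)\E(y_t|\mathscr F_\tau)$. Freezing $W$ and $H_{11}$ at time $0$ in \eqref{evp}, we find
\[
\dot{\tilde p}=\kappa\tilde y+r_1,\qquad\dot{\tilde y}=-\kappa S^2\tilde p+r_2,\qquad\|r_1\|_2+\|r_2\|_2\le C\big((1+\kappa t)\sqrt e+\sqrt Z\big).
\]
On $I$ we have $\kappa t\le C_f$. By \eqref{obs1}, $e\le CF_0$ and $\int_IZ\,\dd t\le C(\kappa|I|+1)F_0\le C_fF_0$. Hence
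\[
\int_I(\|r_1\|_2+\|r_2\|_2)\,\dd t\le C_f\sqrt{F_0/K}.
\]
The homogeneous system preserves $|S\tilde p|^2+|\tilde y|^2$, so its flow is bounded uniformly in $\kappa$. Also $|R(t)-R(0)|\le C_f/K$ on $I$. Variation of constants gives
\[
\big\|R(t)\E(y_t|\mathscr F_\tau)-\cos\big(\kappa(t-\tau)S\big)w\big\|_2\le C_f\sqrt{F_0/K}+C\|p_\tau\|_2,\qquad t\in I .
\]
The lemma follows, because $\int|\phi_i|\,\dd t=\int|f|\,\dd s$ and
\[
\int_\tau^T\big\langle\cos\big(\kappa(t-\tau)S\big)w,\phi_i\big\rangle\dd t=\hat f(\kappa/K)\ip{w}{v_i}.\qedhere
\]
\end{proof}

\subsection{Counting the eigenvalues}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Take $\tau=0$. Then $p_\tau=0$, and $w,\alpha$ are deterministic. By Lemma \ref{bdry} there is a constant $C'$, depending also on $c$, such that
\begin{equation}\label{Fw}
F_0\le(1+C'/\lambda)|w|^2 .
\end{equation}
By Lemma \ref{test} and \eqref{deff}, once $K$ is large, every eigenfunction with $\lambda_*<\lambda\le K^2$ satisfies $|\alpha|\ge(1-\eps)|w|$.

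Let $\xi_1,\dots,\xi_J$ be such eigenfunctions, orthonormal for $(\cdot,\cdot)_W$. The processes $Ry_j$ are orthonormal in $L^2([0,T]\times\Omega)$. Apply Bessel's inequality to each $\phi_i$ and sum over $i$. With \eqref{phinorm} this gives
\begin{equation}\label{bessel}
(1-\eps)^2\sum_{j=1}^J|w_j|^2\le\sum_{j=1}^J|\alpha_j|^2\le\Big(\frac2\pi+\eps\Big)K\tr S .
\end{equation}
By \eqref{obs1} and \eqref{Fw}, $1=\|\xi_j\|_W^2\le C(1+C')|w_j|^2$. So $J$ is bounded in terms of $K$. Different eigenspaces are orthogonal, hence $N(K^2)<\infty$.

By Lemma \ref{norm} and \eqref{Fw}, there is $\Lambda_\eps>\lambda_*$, independent of $K$, such that $|w_j|^2\ge2(1-\eps)/\Theta$ whenever the eigenvalue of $\xi_j$ exceeds $\Lambda_\eps$. Then \eqref{bessel} gives
\[
N(K^2)-N(\Lambda_\eps)\le\frac{\Theta}{2(1-\eps)^3}\Big(\frac2\pi+\eps\Big)K\tr S .
\]
Divide by $K$, let $K\to\infty$ and then $\eps\to0$. Since $L=\Theta\tr S$, this proves the bound on $N$. The last assertion follows from $m\le N(\lambda_m)$.
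\end{proof}

Without \eqref{init}, we have no bound for $F_0$ in terms of $|y_0|^2$. We therefore observe the eigenfunctions at the slightly later time $K^{-2}$.

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $\eps$ be small, let $K$ be large depending on $\eps$ and on the system, and take $\tau=K^{-2}$. In Steps 1 and 2, $\xi$ is an eigenfunction with $K/\eps\le\lambda\le K^2$.

{\bf Step 1.} We show that
\begin{equation}\label{layer}
\sup_{t\le\tau}\E|x_t|^2\le CF_0,\qquad\E|w|^2\ge(1-C\eps)F_0 .
\end{equation}
By \eqref{obs1}, $e\le CF_0$, $\int_0^\tau u\,\dd t\le CF_0/\kappa$ and $\int_0^\tau Z\,\dd t\le CF_0$. Since $x_0=0$ and $\lambda\tau\le1$, the equation for $x$ gives, for $t\le\tau$,
\[
\E|x_t|^2\le C\tau\int_0^\tau(\lambda^2e+Z)\,\dd s+C\int_0^\tau(\lambda e+Z)\,\dd s\le CF_0 .
\]
Put $Y_W=\E\ip{Wy}{y}$. By \eqref{energy} and the bound just proved,
\[
\frac1\tau\int_0^\tau|F-Y_W|\,\dd t\le\frac C{\lambda\tau}\int_0^\tau\big(F_0+\sqrt{F_0Z}\big)\dd t\le\frac{CK}\lambda F_0\le C\eps F_0 .
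\]
On $[0,\tau]$ we have $F\ge(1-C/\kappa)F_0$, because $|\dot F|\le Cu$. As in \eqref{e3}, $\dot Y_W\ge-C\kappa e\ge-C\kappa F_0$. Therefore
\[
\E|w|^2=Y_W(\tau)\ge\frac1\tau\int_0^\tau Y_W\dd t-C\kappa\tau F_0\ge\big(1-C\eps-C/\kappa-C/K\big)F_0 .
\]
Since $\kappa\ge\sqrt K$, this proves \eqref{layer} for large $K$.

{\bf Step 2.} Let $\Gamma=\E(\int_\tau^T\ip{Wy}{y}\dd t\mid\mathscr F_\tau)$. By Lemma \ref{norm}, $\E\Gamma\le(\Theta/2+\eps)F_0$. By \eqref{layer}, $\E|p_\tau|^2\le CF_0/K$. Using Lemma \ref{test} and \eqref{layer} again, we get, for a suitable constant $C_4$ and large $K$,
\[
\E\Big(\Gamma+\eps|x_\tau|^2+\eps^{-2}\big|\alpha-\hat f(\kappa/K)w\big|^2\Big)<\theta\,\E|w|^2,\qquad\theta:=\frac\Theta2+C_4\eps .
\]
The same strict inequality, without expectations, must then hold on an $\mathscr F_\tau$-measurable event of positive probability. On that event,
\begin{equation}\label{good}
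w\ne0,\qquad\Gamma\le\theta|w|^2,\qquad|x_\tau|\le C\eps^{-1/2}|w|,\qquad|\alpha|\ge(1-C\eps)|w| .
\end{equation}

{\bf Step 3.} Let $\lambda_1,\dots,\lambda_J\in[K/\eps,K^2]$ be eigenvalues with mutual distances at least $\eps^{-2}$. Choose an eigenfunction for each, and pass to the copies glued at $\tau$. The pasts are independent. So conditioning a functional of the $j$-th copy on $\mathscr G_\tau$ is the same as conditioning on its own past, and with positive probability \eqref{good} holds for all $j$ at once.

Consider the Gram matrix of $Ry_1,\dots,Ry_J,\phi_1,\dots,\phi_n$ for the pairing $\E(\int_\tau^T\ip{\cdot}{\cdot}\dd t\mid\mathscr G_\tau)$. It is a.s.\ nonnegative. Fix a sample point where this is true, and where \eqref{glue} and \eqref{good} hold for all indices. Let $\mathsf G$ be the Gram matrix of the $Ry_j/|w_j|$ at this point. Its diagonal entries are at most $\theta$. For $j\ne k$,
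\[
\mathsf G_{jk}=\frac{\ip{y_{j,\tau}}{x_{k,\tau}}-\ip{x_{j,\tau}}{y_{k,\tau}}}{|w_j||w_k|}\cdot\frac1{\lambda_j-\lambda_k}.
\]
So the off-diagonal part is a sum of $2n$ matrices. Each is the matrix of Lemma \ref{hilbert}, multiplied on its two sides by diagonal matrices of norms at most $C$ and $C\eps^{-1/2}$. Hence $\|\mathsf G\|\le\theta+C\eps^{3/2}$. Nonnegativity of the full Gram matrix gives, for each $i$,
\[
\sum_j\frac{\ip{\alpha_j}{v_i}^2}{|w_j|^2}\le\|\mathsf G\|\int_\tau^T|\phi_i|^2\dd t .
\]
Sum over $i$, and use \eqref{good} and \eqref{phinorm}:
\[
(1-C\eps)^2J\le\Big(\frac\Theta2+C\eps\Big)\Big(\frac2\pi+\eps\Big)K\tr S .
\]
Thus $J\le(L/\pi+C\eps)K$.

{\bf Step 4.} An $\eps^{-2}$-separated subset of $(0,K/\eps)$ has at most $1+\eps K$ points. So every $\eps^{-2}$-separated set of eigenvalues in $(\lambda_*,K^2]$ has at most $(L/\pi+C\eps)K$ points. Take a maximal such set. The intervals of length $2\eps^{-2}$ centred at its points cover all eigenvalues in $(\lambda_*,K^2]$. Putting $K=\sqrt\Lambda$ and renaming $\eps$ completes the proof.
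\end{proof}

\section{A sufficient condition for determining all the eigenvalues}\label{s-all}

In this section the coefficients are only continuous, and they satisfy \eqref{pos} and \eqref{struct}. Put $A=H_{21}+\frac12|c|^2I_n$ and $\widehat H_{22}=H_{22}-\bc^\top H_{33}\bc$. Let the $n\times n$ matrices $U=U_\lambda$ and $V=V_\lambda$ solve
\begin{equation}\label{UV}
\frac{\dd}{\dd t}\begin{bmatrix}U\\V\end{bmatrix}=\mathcal A_\lambda\begin{bmatrix}U\\V\end{bmatrix},\qquad
\mathcal A_\lambda=\begin{bmatrix}A&\widehat H_{22}+\lambda W\\-H_{11}&-A^\top\end{bmatrix},\qquad U(T)=I_n,\quad V(T)=0 .
\end{equation}
Then $U^\top V=V^\top U$ and $\ker U\cap\ker V=\{0\}$ at all times. For $n=d=1$, the quotient $k=V/U$ solves the Riccati equation of \cite{Peng,JW2}. Let $\mathbf U,\mathbf V$ be the block diagonal matrices made of $d$ copies of $U,V$, and set
\[
\Delta_\lambda(t)=\mathbf U(t)-H_{33}(t)\mathbf V(t).
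\]
We call $\lambda$ \emph{resonant} if $\det\Delta_\lambda$ vanishes on a set of positive Lebesgue measure. Finally, let
\[
\rho_t=\exp\Big(\int_0^tc\cdot\dd B-\int_0^t|c|^2\dd s\Big),\qquad\dd\mathbb Q=\rho_T^2\,\dd\mathbb P,\qquad\widetilde B_t=B_t-2\int_0^tc\,\dd s .
\]
By Girsanov's theorem $\widetilde B$ is a $\mathbb Q$-Brownian motion. It generates $\{\mathscr F_t\}$, since $c$ is deterministic.

\begin{thm}\label{all}
Let the coefficients be continuous and satisfy \eqref{pos} and \eqref{struct}. For every $\lambda\in\R$, the solutions of \eqref{evp} are exactly the processes
\begin{equation}\label{param}
x=\rho\,UM,\qquad y=\rho\,VM,\qquad z=\bc y+\rho\,\mathbf V\eta,\qquad M_t=M_0+\int_0^t\eta\cdot\dd\widetilde B .
\end{equation}
Here $M_0\in\ker U_\lambda(0)$, and $\eta$ is progressively measurable, with $\E^{\mathbb Q}\int_0^T|\eta|^2\dd t<\infty$ and $\Delta_\lambda\eta=0$ a.e.

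A resonant $\lambda$ is an eigenvalue of infinite multiplicity. For any other $\lambda$, the space of solutions has dimension $\dim\ker U_\lambda(0)$. If $H_{33}$ is Lipschitz, the resonant values are bounded above.
\end{thm}

\begin{proof}
Put $\zeta=z-\bc y$ and $q^a=((H_{33}\zeta)^a,\zeta^a)$. By \eqref{struct}, the equations \eqref{sys} take the form
\[
\dd X=\big(\mathcal A_\lambda-\tfrac12|c|^2\big)X\dd t+X\,(c\cdot\dd B)+\sum_aq^a(\dd B^a-c_a\dd t).
\]
Since $\dd\rho^{-1}=\rho^{-1}(\frac32|c|^2\dd t-c\cdot\dd B)$, this is equivalent to
\[
\dd(\rho^{-1}X)=\mathcal A_\lambda\,\rho^{-1}X\,\dd t+\sum_a\rho^{-1}q^a\,\dd\widetilde B^a .
\]
Moreover $\E|\xi_t|^2=\E^{\mathbb Q}|\rho_t^{-1}\xi_t|^2$.

Let $\Phi$ be the fundamental matrix of $\mathcal A_\lambda$ with $\Phi(T)=I_{2n}$. For a solution, $\Phi^{-1}\rho^{-1}X$ is a square-integrable $\mathbb Q$-martingale. Its last $n$ components vanish at $T$, hence at all times. So it equals $(M,0)$, with $M$ as in \eqref{param}, and $\rho^{-1}X=(UM,VM)$. Comparing diffusion coefficients gives
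\[
\rho^{-1}\zeta=\mathbf V\eta,\qquad\rho^{-1}H_{33}\zeta=\mathbf U\eta .
\]
Thus $\Delta_\lambda\eta=0$. The condition $x_0=0$ means $U(0)M_0=0$. Each step can be reversed. The map $(M_0,\eta)\mapsto\xi$ is injective, because $\ker U\cap\ker V=\{0\}$.

If $\lambda$ is not resonant, then $\eta=0$. If it is resonant, let $\Pi(t)$ be the orthogonal projection onto $\ker\Delta_\lambda(t)$, which is measurable in $t$. For some fixed vector $v$, we have $\Pi v\ne0$ on a set of positive measure. The choices $\eta=\psi\,\Pi v$ with $\psi\in L^\infty(0,T)$ give an infinite-dimensional space of solutions.

Now let $H_{33}$ be Lipschitz and $\lambda$ resonant. There are times $t_k\to t$, $t_k\ne t$, and unit vectors $\eta_k\to\eta$ with $\Delta_\lambda(t_k)\eta_k=0$. Put $v=\mathbf V(t)\eta$. Then $\mathbf U(t)\eta=H_{33}(t)v$, so $v\ne0$. From $U^\top V=V^\top U$ we get $\Delta_\lambda(t)^\top v=\mathbf V(t)^\top\Delta_\lambda(t)\eta=0$. Hence
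\[
\big\langle v,\big(\Delta_\lambda(t_k)-\Delta_\lambda(t)\big)\eta_k\big\rangle=0 .
\]
Dividing by $t_k-t$ and letting $k\to\infty$ gives
\[
\big|\big\langle v,\big(\dot{\mathbf U}(t)-H_{33}(t)\dot{\mathbf V}(t)\big)\eta\big\rangle\big|\le\mathrm{Lip}(H_{33})\,|v|^2 .
\]
For $\lambda>0$, \eqref{UV} and $\mathbf U(t)\eta=H_{33}(t)v$ show that the left side is at least $(\beta\lambda-C)|v|^2$, with $C$ depending only on $\sup|H|$. Therefore $\beta\lambda\le C+\mathrm{Lip}(H_{33})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
List the real zeros of $\lambda\mapsto\det U_\lambda(0)$, repeating each $\dim\ker U_\lambda(0)\le n$ times. By Appendix \ref{a-weyl} they form a sequence $\lambda_1\le\lambda_2\le\cdots$ with $\lambda_m/m^2\to\pi^2/\ell^2$. All assertions now follow from Theorem \ref{all}.
\end{proof}

\section{Examples illustrating the role of the hypotheses}\label{s-ex}

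In both examples, for $\lambda=1+\omega^2$ with $\omega>0$, we use the scalar functions
\begin{equation}\label{trig}
U=\cos\omega(T-t),\qquad V=\frac{\sin\omega(T-t)}\omega,\qquad P_\omega=\frac UV=\omega\cot\omega(T-t).
\end{equation}
They satisfy $\dot U=\omega^2V$, $\dot V=-U$, $U(T)=1$ and $V(T)=0$.

\subsection{Coefficients that are not Lipschitz}

\begin{proof}[Proof of Theorem \ref{counter}]
Here \eqref{struct} holds with $c=0$, and \eqref{trig} solves \eqref{UV}. Write $a_k=1+\omega_k^2$, so that $\omega_k>\pi/T$. By Theorem \ref{all}, it suffices to make $H_{33}$ equal to $P_{\omega_k}$ on a set of positive measure, for each $k$.

Fix a Lipschitz function $\chi:\R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $f_0=-1$, and suppose that a Lipschitz function $f_{k-1}$ has been constructed. On $(T-\pi/\omega_k,T)\subset(0,T)$ the function $P_{\omega_k}$ runs from $-\infty$ to $+\infty$. So it meets $f_{k-1}$ at some point $t_k$ of this interval. For small $\delta_k>0$ put
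\[
\psi_k(t)=\chi\Big(\frac{t-t_k}{\delta_k}\Big)\big(P_{\omega_k}(t)-f_{k-1}(t)\big),\qquad f_k=f_{k-1}+\psi_k,
\]
with $\psi_k=0$ for $|t-t_k|\ge2\delta_k$. The second factor is Lipschitz near $t_k$ and vanishes at $t_k$. Hence there is a constant $\Lambda_k$, independent of small $\delta_k$, with
\[
|\psi_k|\le\Lambda_k\delta_k,\qquad|\psi_k(t)-\psi_k(s)|\le\Lambda_k\min\{|t-s|,2\delta_k\}.
\]
Choose $\delta_k$ so small that $\Lambda_k\delta_k\le2^{-k-1}$, that $\delta_k\le\delta_{k-1}/8$ if $k\ge2$, and that $\Lambda_k\delta\le2^{-k}\varpi(\delta)$ for $0<\delta\le2\delta_k$. As $\varpi$ is nondecreasing, $|\psi_k(t)-\psi_k(s)|\le2^{-k}\varpi(|t-s|)$ for all $t\ne s$.

The function $H_{33}=-1+\sum_k\psi_k$ is continuous and has the required range and modulus. It equals $P_{\omega_k}$ on $[t_k-\delta_k,t_k+\delta_k]$, outside the supports of the $\psi_j$ with $j>k$. This set has measure at least $2\delta_k-4\sum_{j>k}\delta_j\ge2\delta_k-\frac47\delta_k>0$.
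\end{proof}

\begin{rem}\label{gap}
The eigenfunctions can be checked by hand. If $E\subset\{H_{33}=P_\omega\}$ has positive measure and $M_t=\int_0^t1_E\,\dd B$, then $(UM,VM,V1_E)$ is a nonzero solution with $x_0=y_0=0$. These solutions are missed in the uniqueness part of \cite[Lemma 2.4]{JW2}. Under the weak condition (2.8) of that paper, the argument there shows that the difference $\hat z$ between $z$ and its feedback expression satisfies $(1-kH_{33})\hat z=0$. This gives $\hat z=0$ only if $1-kH_{33}\ne0$ a.e.
\end{rem}

\subsection{Accumulation of eigenvalues without the initial condition}

\begin{prop}\label{efimov}
Let $n=d=2$ and $T>0$. There are $\beta,\beta_1>0$ with the following property. For every $\Lambda$, some system satisfying Assumption \ref{ass} and \eqref{mono} with these constants has eigenvalues accumulating at a finite point larger than $\Lambda$.
\end{prop}

\begin{proof}
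Choose $\omega_0>0$ with $1+\omega_0^2>\Lambda$ and $P_{\omega_0}(0)=-1$. Choose $\delta\in(0,\min\{\frac12,T\})$ so that $P_{\omega_0}$ has no pole in $[0,\delta]$, and put $g(t)=\max\{\delta-t,0\}$. Let $H_{11}=I_2$, $H_{12}=0$, $H_{22}=h_{22}=-I_2$ and $H_{33}=-I_4$. Define the remaining blocks by
\[
\ip{z}{H_{31}x+H_{32}y}=g(t)\big(z^1_1x_2+z^2_1y_2\big),
\]
where lower indices denote coordinates in $\R^2$. Since $0\le g\le\frac12$ and $g$ is $1$-Lipschitz, Assumption \ref{ass} and \eqref{mono} hold with $\beta=\frac12$ and an absolute constant $\beta_1$.

Away from its poles, $P_\omega(t)$ is strictly increasing in $t$ and strictly decreasing in $\omega$. So for $\omega$ slightly less than $\omega_0$, the function $P_\omega+1$ is finite and positive on $[0,\delta]$. Let $k_\omega=g^2/(P_\omega+1)$ on $[0,\delta]$, and $k_\omega=0$ on $[\delta,T]$. The function $P_{\omega_0}+1$ has a simple zero at $t=0$, while $g(0)>0$. By monotone convergence,
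\[
\int_0^Tk_\omega\,\dd t\to+\infty\qquad\text{as }\omega\nearrow\omega_0 .
\]
Solve the deterministic problem
\[
\dot x_2=(\omega^2+k_\omega)y_2,\qquad-\dot y_2=(1+k_\omega)x_2,\qquad x_2(0)=0,\quad y_2(0)=1 .
\]
Writing $(x_2,y_2)=r(\sin\vartheta,\cos\vartheta)$ with $\vartheta(0)=0$, we have $\dot\vartheta\ge k_\omega$. So $\vartheta(T)$, which is continuous in $\omega$, tends to $+\infty$ as $\omega\nearrow\omega_0$. Hence $y_2(T)=0$ along a strictly increasing sequence $\omega\to\omega_0$.

For such an $\omega$, let $(\eta^1,\eta^2)=g\,(x_2,y_2)/(U+V)$ on $[0,\delta]$, and $\eta=0$ afterwards. Put
\[
M_t=\int_0^t\eta\cdot\dd B,\qquad x_1=UM,\qquad y_1=VM,\qquad z_1^a=V\eta^a,\qquad z_2^a=0 .
\]
With $\lambda=1+\omega^2$ and $z_2^a=0$, the equations in \eqref{evp} are
\begin{align*}
\dd x_1&=\omega^2y_1\dd t+(gx_2-z_1^1)\dd B^1+(gy_2-z_1^2)\dd B^2, & \dd x_2&=(\omega^2y_2+gz_1^2)\dd t,\\
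-\dd y_1&=x_1\dd t-z_1^1\dd B^1-z_1^2\dd B^2, & -\dd y_2&=(x_2+gz_1^1)\dd t .
\end{align*}
They hold because $g\,(x_2,y_2)-V\eta=U\eta$ and $gV\eta=k_\omega\,(x_2,y_2)$. The boundary conditions hold as well. So these numbers $1+\omega^2$ are eigenvalues, and they converge to $1+\omega_0^2$.
\end{proof}

\begin{rem}
The system in Proposition \ref{efimov} depends on $\Lambda$. We do not know whether a single Lipschitz system can have an unbounded set of accumulation points of eigenvalues. By Theorem \ref{main}, such a system would have to violate \eqref{init}.
\end{rem}

\section{Appendix}

\subsection{The function in \eqref{deff}}\label{a-f}

Choose an even $\psi\in C_c^\infty(\R)$ with $\psi>1$ on $[0,1]$ and $\int_0^\infty\psi^2<1+\eps$. Its cosine transform $\hat\psi$ decreases rapidly. By the inversion and Plancherel formulas, $f_\infty=\frac2\pi\hat\psi$ satisfies $\hat f_\infty=\psi$ and $\int_0^\infty f_\infty^2=\frac2\pi\int_0^\infty\psi^2$. The cosine transform of $f_\infty1_{[0,r]}$ tends to $\psi$ uniformly as $r\to\infty$. So $f=f_\infty1_{[0,r]}$ satisfies \eqref{deff} for large $r$.

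\subsection{Weyl's law for the system \eqref{UV}}\label{a-weyl}

We recall the classical Dirichlet--Neumann bracketing argument. The space $\ker U_\lambda(0)$ parametrizes the deterministic solutions of $\dot X=\mathcal A_\lambda X$ with $x(0)=0$ and $y(T)=0$. Eliminating $x=-H_{11}^{-1}(\dot y+A^\top y)$ turns this into the eigenvalue problem of the form
\[
\mathfrak q[y]=\int_0^T\Big(\ip{H_{11}^{-1}(\dot y+A^\top y)}{\dot y+A^\top y}-\ip{\widehat H_{22}y}{y}\Big)\dd t,\qquad y\in H^1(0,T;\R^n),\quad y(T)=0,
\]
relative to $\int_0^T\ip{Wy}{y}\dd t$. Here $x(0)=0$ is the natural boundary condition. The form is closed and bounded below, and its domain embeds compactly in $L^2$. So its eigenvalues form a sequence $\lambda_1\le\lambda_2\le\cdots$ tending to $+\infty$.

Given $\eps>0$, take a fine partition of $[0,T]$ into intervals $I_k$, and points $t_k\in I_k$. Then $\mathfrak q[y]$ lies between the two quantities
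\[
(1\pm\eps)\sum_k\int_{I_k}\ip{H_{11}(t_k)^{-1}\dot y}{\dot y}\dd t\pm C_\eps\int_0^T|y|^2\dd t,
\]
and $(1-\eps)W(t_k)\le W\le(1+\eps)W(t_k)$ on $I_k$. On $I_k$ the frozen problem is $-\ddot y=\lambda H_{11}(t_k)W(t_k)y$, which splits into $n$ scalar problems. With either Dirichlet or Neumann conditions, it has $\pi^{-1}\sqrt\Lambda\,|I_k|\sum_i\nu_i(t_k)+O(1)$ eigenvalues up to $\Lambda$.

Apply the min-max principle, let $\Lambda\to\infty$, and then let $\eps$ and the mesh tend to $0$. This gives
\[
\#\{m:\lambda_m\le\Lambda\}=\Big(\frac\ell\pi+o(1)\Big)\sqrt\Lambda,
\]
which is equivalent to $\lambda_m/m^2\to\pi^2/\ell^2$.

\end{document}
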